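# Adaptive Condition Number Regularization: Finite-Sample Domination and Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Won, Lim, Kim and Rajaratnam (2013) estimate a Gaussian covariance matrix by maximum likelihood under a bound on the condition number. Their risk theorem gives asymptotic improvement over the sample covariance matrix, provided the bound exceeds a multiple of the unknown true condition number. We remove both the hypothesis and the asymptotics. With an explicit data-driven bound, the estimator has strictly smaller entropy risk than the sample covariance matrix for every covariance matrix and all $n\ge p\ge2$. It also satisfies an oracle inequality, with leading constant one, against the best bound chosen in hindsight. When $p/n\to\gamma\in(0,1)$, the remainder is $O(\sqrt{p\log p})$ uniformly over all covariance matrices, and we prove that no dominating rule has a remainder of smaller order. If the true condition number is bounded, the remainder falls to $O(\sqrt{\log p})$ and a fixed fraction of the risk is removed.

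**Keywords:** covariance estimation; condition number; entropy loss; domination; oracle inequality; unbiased risk estimation

## 1 Introduction

Let $x_1,\dots,x_n$ be independent $N_p(0,\Sigma)$ vectors, where $\Sigma$ is positive definite and $n\ge p\ge2$. Write the sample covariance matrix as
$$S=\frac1n\sum_{i=1}^n x_ix_i^T=Q\,\mathrm{diag}(l_1,\dots,l_p)\,Q^T,\qquad l_1>\dots>l_p>0 .$$
Let $\mathrm{cond}(\cdot)$ be the ratio of the largest eigenvalue to the smallest. Won and Kim (2006) and Won et al. (2013) introduced the estimator $\hat\Sigma(\kappa_{\max})$ that maximizes the likelihood among matrices with condition number at most $\kappa_{\max}$. They showed that it retains $Q$ and truncates the $l_i$ from above and below. We study its risk $R=\mathbf EL$ under the entropy loss
$$L(M)=L(M,\Sigma)=\mathrm{tr}(\Sigma^{-1}M)-\log\det(\Sigma^{-1}M)-p .$$
The case $p>n$ is left aside, since $S$ then has infinite loss.

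Later work on this estimator has mostly concerned computation and tuning. Oh et al. (2015) give path algorithms for a wider class of objectives. Kang et al. (2016) choose the bound by an expected likelihood criterion. Tyler and Yi (2020) obtain the same path from a penalty on the log condition number, and prove that cross-validation gives a consistent estimator for fixed $p$. To our knowledge, no data-driven choice of $\kappa_{\max}$ has been shown to dominate $S$ or to satisfy an oracle inequality under entropy loss.

More is known for other estimators. Those of James and Stein (1961) and Dey and Srinivasan (1985) dominate $S$, using shrinkage factors fixed in advance. The nonlinear shrinkage of Ledoit and Wolf (2018) is optimal in a large class of eigenvalue shrinkers up to $o(p)$, for population spectra that converge and stay in a compact subset of $(0,\infty)$. Such estimators can have smaller risk than any $\hat\Sigma(\kappa_{\max})$. Our optimality statements concern the choice of $\kappa_{\max}$.

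### 1.1 Regularization with a known bound

The risk theorem of Won et al. (2013, Theorem 3) assumes
$$\mathrm{cond}(\Sigma)\le\kappa,\qquad p/n\to\gamma\in(0,1),\qquad \kappa_{\max}\ge\kappa(1-\sqrt\gamma)^{-2},$$
and leads to the conclusion that $\hat\Sigma(\kappa_{\max})$ asymptotically improves on $S$. It requires knowledge of $\kappa$ and does not quantify the gain.

Some such knowledge is unavoidable when $\kappa_{\max}$ is nonrandom. Indeed, the condition number of $\Sigma^{-1/2}\hat\Sigma(\kappa_{\max})\Sigma^{-1/2}$ is at least $\mathrm{cond}(\Sigma)/\kappa_{\max}$, so the risk is unbounded in $\Sigma$. The risk of $S$ is constant.

### 1.2 Regularization with an estimated bound

For a data-dependent bound $\tilde\kappa\ge1$, define the regret
$$\mathrm{Reg}(\tilde\kappa,\Sigma)=\mathbf E\Big[L(\hat\Sigma(\tilde\kappa))-\min_{k\ge1}L(\hat\Sigma(k))\Big].$$
The benchmark may use both $\Sigma$ and the sample. We derive an exponential inequality for the loss along the regularization path that holds uniformly in $\Sigma$ (Section 2), and use it to construct a bound $\hat\kappa$ (Section 3). The main result is that $\hat\Sigma(\hat\kappa)$ dominates $S$ and has small regret, with no assumption on $\Sigma$ (Section 4.1). In the asymptotic regime of Won et al., its worst-case regret has the smallest order compatible with domination (Section 4.2).

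## 2 The regularization path and its loss

### 2.1 Characterization of the path

Let $\bar l$ be the mean of the $l_i$, and put
$$\bar t=\sum_i(l_i/\bar l-1)_+=\sum_i(1-l_i/\bar l)_+<p-1 .$$
For $0<t<\bar t$, define the cutoffs $a_t<\bar l<b_t$ by
$$\sum_i(1-l_i/a_t)_+=t=\sum_i(l_i/b_t-1)_+ .\tag{1}$$
Set $(a_0,b_0)=(l_p,l_1)$, and $a_t=b_t=\bar l$ for $t\ge\bar t$. Both cutoffs are continuous in $t$, with $a_t$ nondecreasing and $b_t$ nonincreasing. Define
$$\varphi_i=\min\{\max(l_i,a_t),b_t\},\qquad \psi_i=\varphi_i/l_i,\qquad \hat\Sigma_t=Q\,\mathrm{diag}(\varphi_i)\,Q^T .$$
Let $A=\{i:l_i>b_t\}$ and $B=\{i:l_i<a_t\}$ have sizes $\alpha$ and $\beta$. For $0<t<\bar t$,
$$b_t=\frac{\sum_Al_i}{\alpha+t},\qquad a_t=\frac{\sum_Bl_i}{\beta-t},\tag{2}$$
and for every $t\ge0$,
$$\sum_A(1/\psi_i-1)=\sum_B(1-1/\psi_i)=\min(t,\bar t),\qquad \sum_i1/\psi_i=p .\tag{3}$$

**Lemma 1.** *We have $\hat\Sigma_t=\hat\Sigma(b_t/a_t)$, and every $\hat\Sigma(k)$ equals $\hat\Sigma_t$ for some $t\in[0,\bar t]$. If $\mathrm{cond}(\Sigma)\le k$, then*
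$$L(\hat\Sigma(k),\Sigma)\le L(S,\Sigma)-L(S,\hat\Sigma(k)).$$

*Proof:* See the Appendix.

The parameter $t$ is the penalty weight of Tyler and Yi (2020), and the inequality is an instance of the projection inequality of Bregman (1967). It already shows that the factor $(1-\sqrt\gamma)^{-2}$ is unnecessary. The harder task is to dispense with $\kappa$.

### 2.2 Estimating the loss along the path

Throughout, write
$$m=n-p+1,\qquad d=(p-1)/n,\qquad \rho(x)=x-1-\log x .$$
For fixed $t$, the map $l\mapsto\varphi$ is piecewise linear. Let $e_1,\dots,e_p$ be the eigenvalues of $I-\partial\varphi/\partial l$, which exist almost surely. They vanish for $t=0$. For $0<t<\bar t$, (2) shows that the nonzero ones are $t/(\alpha+t)$, $-t/(\beta-t)$, and $1$ repeated $\alpha+\beta-2$ times. For $t>\bar t$, the nonzero ones are $1$ repeated $p-1$ times. Put
$$y_i=1-\psi_i,\qquad y_{ij}=1-\frac{\varphi_i-\varphi_j}{l_i-l_j}\in[0,1],$$
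$$D_t=\frac{m-2}2\sum_iy_i+\sum_{i<j}y_{ij}+\sum_ie_i,\qquad U_t=-\frac2nD_t-\sum_i\log\psi_i .$$
The statistic $U_t$ is the estimate, due to Stein (1986) and Haff (1979), of the loss difference $\Delta_t=L(\hat\Sigma_t)-L(S)$. Its error is
$$Z_t=\Delta_t-U_t=\mathrm{tr}\{\Sigma^{-1}(\hat\Sigma_t-S)\}+2D_t/n .\tag{4}$$
We control this error through the observable quantities
$$Y_t=\Big(\sum_iy_i^2\Big)^{1/2},\qquad v_t=(mY_t^2+p^2)^{1/2}.$$

**Lemma 2.** *For every $\Sigma$, every $t\ge0$ and every real $\varepsilon$,*
$$\mathbf E\Big[\exp\big(n\varepsilon Z_t/2-\varepsilon^2v_t^2\big)\,\mathbf 1\{|\varepsilon|\max(1,Y_t)\le1/2\}\Big]\le1 .$$
*If $t<1$, then $\mathbf EZ_t=0$.*

*Proof:* See the Appendix. The argument perturbs the eigenvalues inside their joint density, a standard device in random matrix theory (Johansson, 1998).

**Lemma 3.** *Let $\Lambda_t=\sum_i\rho(\psi_i)$. For each $t\in[0,p]$, almost surely $U_t\le\Lambda_t-td$. Moreover, almost surely $U_d\le-d^2/2$ and $v_d\le\sqrt5\,p$.*

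*Proof:* See the Appendix. The divided differences are bounded in the manner of Dey and Srinivasan (1985).

By Lemmas 2 and 3, $\hat\Sigma_d$ dominates $S$ for every $\Sigma$. It shrinks very little, so we use it only as a default.

## 3 Selection of the condition number bound

Let $\mathcal T=\{j/n:j=0,1,\dots,n(p-1)\}$, a grid that contains $d$. Define the margin
$$w_t=\begin{cases}8v_t\sqrt{\log(nv_t)}\,/\,n,& 8\log(nv_t)\le\min(m,p^2),\\ \infty,&\text{otherwise},\end{cases}$$
and the criterion
$$K_t=U_t+w_t\quad(t\ne d),\qquad K_d=U_d-w_d .$$
With $\hat t$ the smallest minimizer of $K_t$ over $\mathcal T$, the proposed bound is
$$\hat\kappa=b_{\hat t}/a_{\hat t}.\tag{5}$$
The rule leaves the default only when an upper confidence bound for another loss reaches the lower confidence bound for the default loss. Trippe et al. (2021) use a related principle to choose between two estimates of a normal mean.

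The rule is cheap to compute. We have $\sum_{i<j}y_{ij}=\sum_i(l_i-\varphi_i)\sum_{j\ne i}(l_i-l_j)^{-1}$, so cumulative sums give all the $K_t$ in $O(np)$ operations once the eigenvalues are known. The constants in $w_t$ are conservative, and for small $p$ or $m$ the rule simply returns the default.

**Lemma 4.** *Let $\xi=\sum_{t\in\mathcal T}(|Z_t|-w_t)_+$. For every $\Sigma$, $\mathbf E\xi\le\min(6/n^2,\,d^2/4)$.*

*Proof:* See the Appendix.

## 4 Decision-theoretic properties

### 4.1 Finite-sample properties

**Theorem 1.** *There is a universal constant $C$ such that, for all $n\ge p\ge2$ and every positive definite $\Sigma$, the bound (5) satisfies*

*(i)* $\displaystyle R(\hat\Sigma(\hat\kappa),\Sigma)\le R(S,\Sigma)-\frac{(p-1)^2}{4n^2}$;

*(ii)* $\displaystyle R(\hat\Sigma(\hat\kappa),\Sigma)\le\mathbf E\min_{k\ge1}L(\hat\Sigma(k),\Sigma)+C\,\frac pn\Big(1+\frac p{\sqrt{n-p+1}}\Big)\sqrt{\log n}$.

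*Proof:* See the Appendix.

The risk of $S$ has order $p^2/n$. The regret is therefore a vanishing fraction of it, uniformly in $\Sigma$, whenever $\min(p^2,n-p)/\log n\to\infty$. Up to this remainder, $\hat\kappa$ is at least as good as every other choice of the bound, including cross-validation and the choices in Section 1.1.

### 4.2 High-dimensional properties

The next result shows that the rule benefits from a well-conditioned $\Sigma$ without knowing its condition number.

**Theorem 2.** *Let $p/n\to\gamma\in(0,1)$.*

*(i) There is $C=C(\gamma)$ such that, for all large $n$ and every $\Sigma$,*
$$\mathrm{Reg}(\hat\kappa,\Sigma)\le C\sqrt{\min\{\mathrm{cond}(\Sigma),p\}\,\log p}.$$

*(ii) For each $\kappa\ge1$ there is $c=c(\kappa,\gamma)>0$ such that, for all large $n$ and every $\Sigma$ with $\mathrm{cond}(\Sigma)\le\kappa$,*
$$R(\hat\Sigma(\hat\kappa),\Sigma)\le(1-c)\,R(S,\Sigma).$$

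*Proof:* See the Appendix.

Among dominating rules, neither the power of $p$ nor the logarithm in the worst-case regret can be improved.

**Theorem 3.** *Let $p/n\to\gamma\in(0,1)$. There is $c=c(\gamma)>0$ such that the following holds for all large $n$. If a data-dependent, possibly randomized, bound $\tilde\kappa$ satisfies $R(\hat\Sigma(\tilde\kappa),\Sigma)\le R(S,\Sigma)$ for every $\Sigma$, then*
$$\sup_\Sigma\mathrm{Reg}(\tilde\kappa,\Sigma)\ge c\sqrt{p\log p}.$$

*Proof:* See the Appendix. The last step follows the constrained risk argument of Brown and Low (1996).

*Remark:* The difficult matrices have one eigenvalue of order $1/p$ and all others equal to one. Substantial truncation then helps in the bulk and hurts in the exceptional direction by nearly equal amounts. At one such matrix, the proof shows that even the best bound in hindsight gains only $O(\log p)$. Hence Theorem 2(ii) cannot hold uniformly over all $\Sigma$.

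## Appendix

Positive constants $c,C$ may change from line to line. Let $W=\Sigma^{-1/2}S\Sigma^{-1/2}$ and $\omega_i=q_i^T\Sigma^{-1}q_i$, where $q_i$ is the $i$th column of $Q$. Then
$$\sum_il_i\omega_i=\mathrm{tr}\,W,\qquad l_i\omega_i\ge\lambda_{\min}(W)\,(q_i^T\Sigma q_i)\,\omega_i\ge\lambda_{\min}(W),\tag{6}$$
where the last step is the Cauchy–Schwarz inequality.

We use three standard Wishart facts (Muirhead, 1982, Ch. 3). First, with respect to Lebesgue measure on the ordered positive cone and Haar measure, $(l,Q)$ has density proportional to
$$\prod_il_i^{(m-2)/2}\prod_{i<j}(l_i-l_j)\,\exp\Big(-\frac n2\sum_i\omega_il_i\Big).\tag{7}$$
Second, $\mathbf E\,\mathrm{tr}\,W^{-1}=np/(m-2)$ for $m\ge3$. Third, by Bartlett's decomposition, $L(S)$ is distributed as $\sum_{k=m}^n\rho(\chi_k^2/n)+\chi^2_{p(p-1)/2}/n$ with independent terms.

Now $0\le\rho(\chi_k^2/n)\le\rho(\chi^2_k/k)+\log(n/k)$, and $\rho(\chi_k^2/k)$ has $L^2$ norm at most $C/k$. Summing, separately for $p\le n/2$ and $p>n/2$, gives
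$$\frac{p(p-1)}{2n}\le\mathbf EL(S)\le\{\mathbf EL(S)^2\}^{1/2}\le C\frac{p^2}n .\tag{8}$$

Finally, the eigenvalues of $W^{1/2}$ lie within $\sqrt{p/n}+x$ of $1$ with probability at least $1-2e^{-nx^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So if $p/n\to\gamma\in(0,1)$, there are constants depending only on $\gamma$ such that, for large $n$,
$$\mathbf P\{c_0I\preceq W\preceq C_0I\}\ge1-e^{-cn}.\tag{9}$$

### Proof of Lemma 1

For $t\le\bar t$ and any positive definite $\Sigma$, (3) gives
$$L(S,\Sigma)-L(\hat\Sigma_t,\Sigma)-L(S,\hat\Sigma_t)=\sum_i\omega_i(l_i-\varphi_i)\ge\frac{t\,b_t}{\lambda_{\max}(\Sigma)}-\frac{t\,a_t}{\lambda_{\min}(\Sigma)} .$$
The right side is nonnegative when $\mathrm{cond}(\Sigma)\le b_t/a_t$. Maximizing the likelihood is the same as minimizing $L(S,\cdot)$, so $\hat\Sigma_t$ is the unique maximizer under this constraint, and the stated inequality holds for $k=b_t/a_t$. As $t$ ranges over $[0,\bar t]$, this ratio covers $[1,\mathrm{cond}(S)]$. For larger $k$, $\hat\Sigma(k)=S=\hat\Sigma_0$ and the inequality is trivial. ∎

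### Proof of Lemma 2

We may assume $t>0$ and $|\varepsilon|\le1/2$. By (2), for $t<\bar t$,
$$\frac\alpha{\alpha+t}\ \text{ and }\ \frac\beta{\beta-t}\ \text{ are the harmonic means of the }\psi_i\text{ over }A\text{ and }B.\tag{10}$$
Thus all the $e_i$ lie in $[0,1]$, except for at most one, which lies in $[y_p,0]$.

On the set $\mathcal D=\{l:|\varepsilon|\max(1,Y_t)\le1/2\}$ consider the map $l\mapsto l'=l+\varepsilon(l-\varphi)$. We have
$$l_i'=l_i(1+\varepsilon y_i),\qquad l_i'-l_j'=(l_i-l_j)(1+\varepsilon y_{ij}),$$
so $l'$ is positive and ordered. The map is piecewise linear, with Jacobian determinant $\prod_i(1+\varepsilon e_i)>0$.

To see that it is injective, put $t'=(1+\varepsilon)t$. If $t<\bar t(l)$, the map multiplies every excess over $b_t$, and every shortfall below $a_t$, by $1+\varepsilon$. The same pair $a_t<b_t$ therefore solves (1) for $(l',t')$. By monotonicity of the two sums in (1), this also forces $t'<\bar t(l')$. If $t\ge\bar t(l)$, the map preserves the mean and $\bar t(l')=(1+\varepsilon)\bar t(l)\le t'$. In both cases $\varphi(l',t')=\varphi(l,t)$, so $l$ is recovered as
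$$l=\{l'+\varepsilon\varphi(l',t')\}/(1+\varepsilon).$$

The image of $\mathcal D$ has probability at most one. Changing variables in (7), with $Q$ fixed, yields
$$\mathbf E\Big[\mathbf 1_{\mathcal D}\,e^{(n\varepsilon/2)\mathrm{tr}\{\Sigma^{-1}(\hat\Sigma_t-S)\}}\prod_i(1+\varepsilon y_i)^{(m-2)/2}\prod_{i<j}(1+\varepsilon y_{ij})\prod_i(1+\varepsilon e_i)\Big]\le1 .\tag{11}$$
For $|z|\le1/2$ we have $z-z^2\le\log(1+z)\le z$; the upper bound is needed only when $m=1$. So the logarithm of the three products is at least
$$\varepsilon D_t-\varepsilon^2\big\{(m-2)_+Y_t^2/2+p(p-1)/2+p+Y_t^2\big\}\ge\varepsilon D_t-\varepsilon^2v_t^2 .$$
Together with (4), this proves the inequality.

If $t<1$, then (3) gives $1/2\le\psi_i\le1/(1-t)$. Hence $\mathcal D$ is the whole cone for small $|\varepsilon|$, and $|\mathrm{tr}\{\Sigma^{-1}(\hat\Sigma_t-S)\}|\le\mathrm{tr}\,W/(1-t)$. Since $n\,\mathrm{tr}\,W\sim\chi^2_{np}$, the left side of (11) can be differentiated under the expectation near $\varepsilon=0$. It attains its maximum, one, at $\varepsilon=0$. Its derivative there, $n\mathbf EZ_t/2$, is therefore zero. ∎

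### Proof of Lemma 3

The case $t=0$ is trivial. Rearranging the definition of $U_t$,
$$U_t=\Lambda_t+\frac{p+1}n\sum_iy_i-\frac2n\Big(\sum_{i<j}y_{ij}+\sum_ie_i\Big).\tag{12}$$
Since $\sum1/\psi_i=p$, we have $\sum y_i\le0$. We also have $\sum e_i\ge\sum y_i$. This is clear for $t>\bar t$. For $t<\bar t$ it follows from (10), because
$$\sum_ie_i=\Big(\alpha-\frac\alpha{\alpha+t}\Big)+\Big(\beta-\frac\beta{\beta-t}\Big)$$
and a harmonic mean is at most the sum of its terms. Hence
$$U_t\le\Lambda_t+d\sum_iy_i-\frac2n\sum_{i<j}y_{ij}.\tag{13}$$

If $t>\bar t$, every $y_{ij}$ equals one, so $U_t\le\Lambda_t-pd$. Suppose $t<\bar t$. For $i\in A$ and $j\notin A$ we have $y_j\le0\le y_i$, so
$$y_{ij}=\frac{l_iy_i-l_jy_j}{l_i-l_j}\ge y_i .$$
For $i,j\in A$ we have $y_{ij}=1\ge(y_i+y_j)/2$. Thus $\sum y_{ij}\ge\frac{p-1}2\sum_Ay_i$, and (13) gives $U_t\le\Lambda_t+d\sum_By_i$. As $-y_i\ge1-1/\psi_i$, (3) proves the first claim.

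Now take $t=d$ and put $s_i=|1/\psi_i-1|\le d$. Differentiation in $s_i$ verifies that
$$\rho(\psi_i)-d|y_i|=\int_0^{s_i}\frac{u-d}{(1\pm u)^2}\,\mathrm du,$$
with the plus sign on $A$ and the minus sign on $B$. This quantity is at most $0$ on $A$ and at most $-ds_i/2$ on $B$.

If $d<\bar t$, use $y_i\le1/2$ to get $y_{ij}=1\ge y_i+y_j$ for $i,j\in A$. Then $\sum y_{ij}\ge(p-1)\sum_Ay_i$, and (13) gives
$$U_d\le\sum_i\{\rho(\psi_i)-d|y_i|\}\le-d^2/2 .$$
If $d>\bar t$, then $\rho(\psi_i)+dy_i$ is at most $0$ on $B$, and at most $-\log\psi_i\le s_i$ on $A$. So (13) gives $U_d\le d-pd\le-d^2/2$.

Finally, $Y_d\le\sum_i\psi_is_i\le2d/(1-d)\le2p/m$, so $v_d^2\le5p^2$. ∎

### Proof of Lemma 4

Fix $t\in\mathcal T$ and $u=2^{j/2}p$ with $j\ge0$ an integer. Put $\ell=\log(nu)\ge1$ and $\varepsilon=\sqrt\ell/u$. On the event $E=\{u\le v_t<\sqrt2u,\ w_t<\infty\}$,
$$\varepsilon\max(1,Y_t)\le\sqrt{2\ell/\min(m,p^2)}\le1/2,\qquad n\varepsilon w_t/2\ge4\ell\ge\varepsilon^2v_t^2+2\ell .$$
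Lemma 2, applied with $\pm\varepsilon$, gives
$$\mathbf E\big[\mathbf 1_E\exp\{(n\varepsilon/2)(\pm Z_t-w_t)\}\big]\le(nu)^{-2}.$$
Using $x_+\le e^{sx-1}/s$ with $s=n\varepsilon/2\ge n/(2u)$, we get
$$\mathbf E[\mathbf 1_E(|Z_t|-w_t)_+]\le\frac4{e\,n^3u}.$$
Summing over $j$ and over the at most $np$ grid points gives $\mathbf E\xi\le4/\{e(1-2^{-1/2})n^2\}\le6/n^2$.

For $p\ge6$ this is at most $d^2/4$. For $2\le p\le5$ we have $8\log(nv_t)\ge16\log p>p^2$, so every $w_t$ is infinite and $\xi=0$. ∎

### Proof of Theorem 1

If $\hat t\ne d$, then $w_{\hat t}$ and $w_d$ are finite and $U_{\hat t}+w_{\hat t}\le U_d-w_d$. Therefore, in all cases,
$$\Delta_{\hat t}\le\Delta_d+\xi\le w_d+2\xi,\tag{14}$$
where the second step uses $U_d\le0$. By Lemmas 2–4, $\mathbf E\Delta_{\hat t}\le\mathbf EU_d+\mathbf E\xi\le-d^2/4$. This proves (i).

For (ii), the definition of $\hat t$ gives, for every $t\in\mathcal T$,
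$$\Delta_{\hat t}\le U_t+w_t+2w_d+\xi\le\Delta_t+2w_t+2w_d+2\xi .\tag{15}$$
Let $K_0$ be a large universal constant. If $\min(m,p^2)<K_0\log n$, then (i) and (8) bound the regret by $Cp^2/n$, which implies (ii). We therefore assume $\min(m,p^2)\ge K_0\log n$. In particular $n$ and $m$ are large, and $w_d\le C(p/n)\sqrt{\log n}$ by Lemma 3.

*Step 1: passing to the grid.* The function $t\mapsto L(\hat\Sigma_t)$ is continuous and piecewise smooth. By (2), its derivative on $(0,\bar t)$ is
$$-\frac{b_t\sum_A\omega_i-\alpha}{\alpha+t}+\frac{a_t\sum_B\omega_i-\beta}{\beta-t}.$$
The first term is at least $-\mathrm{tr}\,W$. With $\nu=\beta/(\beta-t)$, (6) and (10) show that the second term is
$$\nu\Big(\frac1\beta\sum_B\psi_il_i\omega_i-1\Big)\ge\nu\{\nu\lambda_{\min}(W)-1\}\ge-\mathrm{tr}\,W^{-1}.$$
Let $t^\circ$ minimize the loss over $\mathcal T$. Rounding a minimizer over $[0,\bar t]$ down to the grid gives
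$$\mathbf E\Big[L(\hat\Sigma_{t^\circ})-\min_kL(\hat\Sigma(k))\Big]\le\frac{\mathbf E(\mathrm{tr}\,W+\mathrm{tr}\,W^{-1})}n\le\frac{3p}m\le\frac{3p}n\Big(1+\frac pm\Big).\tag{16}$$

*Step 2: the margin at $t^\circ$ is finite.* From now on, $y_i,\psi_i,Y,v,w,\Lambda$ are evaluated at $t^\circ$. Since $0\in\mathcal T$, we have $\Delta_{t^\circ}\le0$. The inequality $x\le2\rho(x)+2$ then gives
$$\mathrm{tr}(\Sigma^{-1}\hat\Sigma_{t^\circ})\le2L(S)+2p .\tag{17}$$
Let $F=\{L(S)\le n^2,\ \mathrm{tr}\,W^{-1}\le n^4\}$. By (8) and Markov's inequality, $\mathbf P(F^c)\le C/n^2$. Hence (8), (14) and the Cauchy–Schwarz inequality give
$$\mathbf E[\mathbf 1_{F^c}L(\hat\Sigma_{\hat t})]\le C(p/n)\sqrt{\log n}.\tag{18}$$
On $F$, (6) and (17) give $\sum\psi_i\le4n^6$, so $v\le n^7$. Taking $K_0\ge64$ makes $w$ finite on $F$, and there
$$w\le\frac{C\sqrt{\log n}}n(\sqrt m\,Y+p)\le\frac\delta n\big\{\min(m,p\sqrt m)\,Y+p^2\big\}.\tag{19}$$
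Here $\delta=C/\sqrt{K_0}$ can be made as small as needed.

*Step 3: the size of $Y$ on $F$.* Since $y_{ij},e_i\le1$ and $|Z_{t^\circ}|\le w+\xi$, (4) and (17) give
$$-\frac{m-2}n\sum_iy_i\le2L(S)+2p+\frac{2p^2}n+w+\xi .$$
Also $Y\le\sum|y_i|\le2p-\sum y_i$, because $y_i\le1$. Inserting (19) and absorbing the term $\delta mY/n$, we obtain
$$\sum_i|y_i|\le C\,\frac nm\,\{L(S)+p+\xi\}.\tag{20}$$
Put $\theta=(p+1)/n$. If $\theta>1/2$, then $n\le3p$, and (20) yields $\sqrt m\,\mathbf E[\mathbf 1_FY]\le Cp^2/\sqrt m$.

Suppose $\theta\le1/2$. For $0\le s\le2/3$,
$$\sup_{x>0}\{s(x-1)-\rho(x)\}=-s-\log(1-s)\le Cs^2 .$$
Taking $s=4\theta/3$ gives $-\theta\sum y_i\le\frac34\Lambda+Cp^2/n$. Combining this with (12) and $\Delta_{t^\circ}\le0$,
$$\Lambda\le C(p^2/n+w+\xi).$$
Next, $(x-1)^2\le C\{\rho(x)+\rho(x)^2\}$ gives $Y\le C(\sqrt\Lambda+\Lambda)$. By (19),
$$w\le C\delta\big(p\sqrt{\Lambda/n}+\Lambda+p^2/n\big)\le C\delta(\Lambda+p^2/n).$$
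For small $\delta$ it follows that $\Lambda\le C(p^2/n+\xi)$, and so $\mathbf E[\mathbf 1_FY]\le C(p/\sqrt n+p^2/n)$.

In both cases, the first inequality of (19) gives
$$\mathbf E[\mathbf 1_Fw]\le C\,\frac pn\Big(1+\frac p{\sqrt m}\Big)\sqrt{\log n}.$$
Applying (15) with $t=t^\circ$ on $F$, and adding (16) and (18), proves (ii). ∎

### Proof of Theorem 2

Let $\mathrm{cond}(\Sigma)\le\kappa$, and let $F_0$ be the event in (9). On $F_0$ we have $\mathrm{cond}(S)\le M:=\kappa C_0/c_0$, so $1/M\le\psi_i\le M$ for all $i$ and $t$.

(i) The bound $C\sqrt{p\log p}$ follows from Theorem 1(ii). For the other bound, replace $F$ by $F\cap F_0$ in that proof; (18) remains valid. On this event (20) gives
$$Y^2\le M\sum_i|y_i|\le C\kappa\{L(S)+p+\xi\}.$$
Thus $\mathbf E[\mathbf 1_{F\cap F_0}w]\le C\sqrt{\kappa\log p}$. All remaining terms in (15), (16) and (18) contribute $O(\sqrt{\log p})$.

(ii) Fix integers $N\ge24M^2/\gamma$ and $J$ with $(1+1/N)^J>M$. For large $n$, the points
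$$t_j=N^j\lfloor(p-1)/N^J\rfloor,\qquad j=0,\dots,J,$$
lie in $\mathcal T$ and are at least $cp$. On $F_0$, the ratio $k_t=b_t/a_t$ is nonincreasing with values in $[1,M]$. So some consecutive pair $s=t_{j-1}$, $t=t_j=Ns$ satisfies $k_s/k_t\le1+1/N$. For this pair, $|\varphi_i(s)/\varphi_i(t)-1|\le1/N$ for every $i$.

Put $z_i(t)=|1/\psi_i(t)-1|\le M$. Then $z_i(t)\le2z_i(s)+1/N$, and (3) gives $\sum z_i(s)\le2s$ and $\sum z_i(t)\le2t$. Since $\rho(x)\le x(1/x-1)^2$,
$$\Lambda_t\le M\sum_iz_i(t)^2\le M(4Ms+2t/N)\le6M^2t/N\le\gamma t/4 .$$
Lemma 3 now gives $U_t\le-\gamma t/2\le-cp$ for large $n$. Also $Y_t\le M\sqrt p$, so $w_t=O(\sqrt{\log n})$.

Use the first inequality of (15) on $F_0$, and (14) on its complement. This gives $\mathbf E\Delta_{\hat t}\le-cp+O(\sqrt{\log n})$. Since $R(S,\Sigma)\le Cp$ by (8), the claim follows. ∎

### Proof of Theorem 3

Constants depend only on $\gamma$, and $n$ is large. We consider $\Sigma_h=\mathrm{diag}(1,\dots,1,1/h)$ with $h$ of order $p$.

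*Step 1: a set of typical samples.* Let $\mu_1\ge\dots\ge\mu_{p-1}$ be the eigenvalues of the leading $(p-1)\times(p-1)$ block of $S$. Their law does not depend on $h$. The vector $\sqrt\mu$ is an $n^{-1/2}$-Lipschitz function of a standard Gaussian matrix, for the Euclidean and Frobenius norms.

A real $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$, and exceeds its mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$ (Boucheron et al., 2013). Applied coordinatewise, the first fact gives $\mathbf E\|\sqrt\mu-\mathbf E\sqrt\mu\|_2\le1$. By the second, this norm exceeds $2$ with probability at most $e^{-n/2}$.

Let $\mathcal G$ be the set of matrices $S$ satisfying
$$c_0\le\mu_i\le C_0\ \ (i<p),\qquad\|\sqrt\mu-\mathbf E\sqrt\mu\|_2\le2,\qquad l_p\ge p^{-2},\qquad S_{pp}\le\frac{\log p}p .$$
This set does not depend on $h$. For $h\ge1$ we have $l_p\ge\lambda_{\min}(W)/h$ and $S_{pp}\le\lambda_{\max}(W)/h$. So (9) gives $\mathbf P_h(S\notin\mathcal G)\le e^{-cn}$ whenever $h/p$ stays in a fixed compact subset of $(0,\infty)$.

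By interlacing, $l_i\ge\mu_i$ for $i<p$, and comparing traces gives $\sum_{i<p}(l_i-\mu_i)+l_p=S_{pp}$. Hence the spectra of any two members of $\mathcal G$ satisfy
$$\|l-l'\|_1\le C\sqrt p .\tag{21}$$
On $\mathcal G$, the numbers $\bar l$, $l_i$ and $\varphi_i(t)$ with $i<p$ all lie in a fixed compact subinterval of $(0,\infty)$. So does $a_t$ for $t\ge1$, because (1) then forces $a_t\ge\min(l_{p-1},\bar l)$.

*Step 2: the gain along the path.* Put $\Gamma_t=\sum_{i<p}\{\rho(l_i)-\rho(\varphi_i(t))\}$. On $\mathcal G$, (3) gives $|\Gamma_t|\le C\min(t,p)$. Under $\Sigma_h$,
$$-\Delta_t=\Gamma_t+\rho(l_p)-\rho(a_t)+(h-1)(S-\hat\Sigma_t)_{pp}.$$
On $\mathcal G$, the identity $S_{pp}=\sum_il_iQ_{pi}^2$ gives $\sum_{i<p}Q_{pi}^2\le CS_{pp}$, so $(\hat\Sigma_t)_{pp}=a_t+O(S_{pp})$. Moreover $p^{-2}\le l_p\le a_t\le C$. Therefore, for $h$ of order $p$, uniformly in $t\ge0$ and $S\in\mathcal G$,
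$$-\Delta_t=\Gamma_t-h\,a_t+O(\log p).\tag{22}$$

*Step 3: the critical value of $h$.* Define $H(S)=\sup_{t\ge1}\Gamma_t/a_t$. By the theorem of Marčenko and Pastur (1967), the empirical distribution of $\mu$ converges in probability to a nondegenerate law $\pi_\gamma$ with mean one. Together with (21), this shows that $\Gamma_p/p\to\int\rho\,\mathrm d\pi_\gamma>0$ uniformly on $\mathcal G$. Thus $cp\le H(S)\le Cp$ on $\mathcal G$. As $\Gamma_t/a_t\le Ct$ for $t\ge1$, the supremum may be restricted to $t\ge\eta p$ for a fixed $\eta>0$.

For $t>0$, the definition of the cutoffs is equivalent to
$$b_t=\max\Big\{\bar l,\ \max_j\frac{l_1+\dots+l_j}{j+t}\Big\},\qquad a_t=\min\Big\{\bar l,\ \min_{t<j\le p}\frac{l_{p-j+1}+\dots+l_p}{j-t}\Big\}.$$
Let $t\ge\eta p$. Every denominator in the first formula is at least $\eta p$. If an index $j$ attains $a_t$ in the second, then
$$j-t=(l_{p-j+1}+\dots+l_p)/a_t\ge c(j-1)\ge cp .$$
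For two members of $\mathcal G$, evaluate each formula for one at the term that is optimal for the other. With (21), this gives $|a_t-a_t'|+|b_t-b_t'|\le C/\sqrt p$. It follows that $|\Gamma_t-\Gamma_t'|\le C\sqrt p$, and then
$$|H(S)-H(S')|\le C\sqrt p\qquad(S,S'\in\mathcal G).\tag{23}$$

*Step 4: two covariance matrices.* Fix $S^\circ\in\mathcal G$. Put $r=c_1\sqrt{p\log p}$, with a small constant $c_1$ chosen below, and $h_\pm=H(S^\circ)\pm r$. Both values have order $p$. By (23), $|H(S)-H(S^\circ)|\le r/2$ on $\mathcal G$ for large $n$. So (22) implies the following on $\mathcal G$:

(a) under either $h_+$ or $h_-$, $-\Delta_t\le C\log p$ for all $t<1$;

(b) under $h_+$, $-\Delta_t\le-cr$ for all $t\ge1$;

(c) under $h_-$, $\sup_t(-\Delta_t)\ge cr$.

By Lemma 1, write $\hat\Sigma(\tilde\kappa)=\hat\Sigma_{\tilde t}$ with $\tilde t\in[0,\bar t]$, and let $E=\{S\in\mathcal G,\ \tilde t\ge1\}$. We always have $-\Delta_t\le L(S)$, and $\mathbf E_{h_+}[L(S)\mathbf 1\{S\notin\mathcal G\}]\to0$ by (8). Domination at $\Sigma_{h_+}$, together with (a) and (b), therefore gives
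$$0\le\mathbf E_{h_+}(-\Delta_{\tilde t})\le C\log p-cr\,\mathbf P_{h_+}(E).$$
Hence $\mathbf P_{h_+}(E)\le p^{-1/3}$ for large $n$.

The two models differ only in the variance of the last coordinate. A Gaussian integral gives
$$\mathbf E_{h_+}\Big[\Big(\frac{\mathrm d\mathbf P_{h_-}}{\mathrm d\mathbf P_{h_+}}\Big)^2\Big]=\Big\{1-\Big(\frac{2r}{h_-}\Big)^2\Big\}^{-n/2}\le\exp(Cc_1^2\log p),$$
where $C$ does not depend on $c_1$. Independent randomization leaves this likelihood ratio unchanged. Choose $c_1$ so that the right side is at most $p^{1/6}$. The Cauchy–Schwarz inequality then gives $\mathbf P_{h_-}(E)\le p^{-1/12}$.

Thus under $h_-$, with probability tending to one, $S\in\mathcal G$ and $\tilde t<1$. On that event, (a) and (c) show that the loss of $\hat\Sigma(\tilde\kappa)$ exceeds the smallest loss on the path by at least $cr-C\log p$. The excess is nonnegative everywhere else. Hence $\mathrm{Reg}(\tilde\kappa,\Sigma_{h_-})\ge c\sqrt{p\log p}$. ∎
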